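# Fixed-Rank QCQP with Constant Modulus Constraints: Polynomial-Time Global Optimization and the Complexity of QoS Constrained Hybrid Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract—** Many phase-only designs are quadratically constrained quadratic programs (QCQPs) with constant modulus constraints. They are usually handled by local methods, by relaxations, or by searches with exponential worst-case cost. We study problems of rank $d$, whose objective and constraints depend on the $N$ unit-modulus variables through $d$ real linear forms. For rational data, we give a deterministic algorithm that either correctly reports infeasibility or returns an exactly unit-modulus point that is feasible and globally optimal up to an additive $\epsilon$. Its running time is $\Lambda^{O(d)}$, where $\Lambda$ is the input length plus $\log(1/\epsilon)$. No convexity, constraint qualification or genericity is assumed. Under the exponential time hypothesis, the exponent must grow linearly in $d$, even for linear programs (LPs).

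As an application, fix the numbers of users and radio frequency (RF) chains, and let a sufficient power budget be given. Then power minimization under signal-to-interference-plus-noise ratio (SINR) constraints is solvable to accuracy $\epsilon$ in polynomial time, both for sub-connected hybrid beamforming and for intelligent reflecting surfaces. For sub-connected transceivers, the same holds under mean squared error (MSE) constraints with fixed-rank channels and uncorrelated noise. In contrast, fully connected hybrid beamforming is weakly NP-hard with two users and two RF chains.

**Index Terms—** QCQP, LP, constant modulus, global optimization, computational complexity, hybrid beamforming, intelligent reflecting surface.

## I. INTRODUCTION

Phase shifters impose constant modulus constraints, and quality of service (QoS) targets impose quadratic ones. He [1] treated their combination through a sequence of LPs with constant modulus constraints. Each LP is solved through its Lagrange dual, under assumptions that keep the coefficients of the Lagrangian from vanishing, and the outer iteration aims at a KKT point. Two questions remain. What replaces strong duality when those assumptions fail? And can a large array serving a few users be optimized globally in polynomial time?

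In hybrid beamforming, twice as many RF chains as streams suffice to reproduce any digital precoder with a fully connected network [2]. With fewer chains, or with a sub-connected network, alternating optimization is the standard tool [1], [3]. The SINR constrained designs of [4] omit the modulus constraint.

In intelligent reflecting surface (IRS) design, the joint power minimization of [5] is commonly treated by alternation and semidefinite relaxation. Branch-and-bound finds global solutions of related problems [6], [7], but its known worst-case bounds are exponential in the number of phases.

In mathematical programming, constant modulus quadratic optimization is NP-hard when the rank is unrestricted [8]. Three kinds of positive results are close to ours.

- A fixed-rank positive semidefinite form can be maximized over a finite phase alphabet in polynomial time [9], [10]. This relies on the optimum being an extreme point, which side constraints destroy.
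- A QCQP with a fixed total number of quadratic constraints, one of them ellipsoidal, is solvable to accuracy $\epsilon$ in polynomial time [11], [12]. The modulus constraints alone already number $N$.
- Shapley–Folkman arguments bound the duality gap of separable problems [13], but do not close it.

One can also discretize the phases and use dynamic programming. That takes time polynomial in $1/\epsilon$ and in the magnitude of the data, hence exponential in the number of digits. For one-bit phases, polynomial time is impossible unless P = NP, since the single constraint $\sum_n a_nx_n=0$ is PARTITION.

In this paper we show that continuous phases behave differently. The theoretical results are the following.

- At every optimum of a constant modulus LP with $K$ constraints, the closed form of [1], with suitable multipliers, is correct wherever it is defined, except for at most $K$ phases that are reversed (Proposition 1).
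- Every constant modulus QCQP of fixed rank is solvable globally, to additive accuracy $\epsilon$ in objective and constraints, in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 1).
- The order of the exponent is optimal under the exponential time hypothesis (Theorem 2).

The consequences for beamforming are the following.

- With the small system dimensions fixed and a sufficient power budget given, sub-connected hybrid beamforming and IRS design are solvable in polynomial time. The QoS targets are met exactly and the power is within $\epsilon$ of the optimum (Theorems 3 and 4).
- The fully connected problems posed in [1] are weakly NP-hard with two users and two RF chains (Theorem 5).

These are complexity results. The polynomials have high degree, and no simulations are reported.

*Notation:* $\mathrm i=\sqrt{-1}$, and $\mathbb T$ is the complex unit circle. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $(\cdot)^H$ is the conjugate transpose, and $\circ$ is the entrywise product. A complex number is called rational or integral if its real and imaginary parts are. Running times count bit operations.

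## II. FIXED-RANK QCQP WITH CONSTANT MODULUS CONSTRAINTS

The problem of [1] is

$$\min_{\mathbf x\in\mathbb T^N} f_0(\mathbf x)\quad\text{s.t.}\quad f_k(\mathbf x)\le0,\quad k=1,\dots,K, \tag{1}$$

where $f_k(\mathbf x)=\mathbf x^H\mathbf Q_k\mathbf x+\mathrm{Re}(\mathbf p_k^H\mathbf x)-b_k$. Suppose that each Hermitian matrix $\mathbf Q_k$ is given as a real diagonal matrix plus a matrix of rank $r_k$. The diagonal part is constant on $\mathbb T^N$, so $f_k$ is a quadratic polynomial in $2r_k+1$ real linear forms.

To include digital beamformers, we allow $e$ further real variables and study

$$\min_{\mathbf x\in\mathbb T^N,\ \mathbf u\in\mathcal U}F_0(\mathbf y(\mathbf x),\mathbf u)\quad\text{s.t.}\quad F_k(\mathbf y(\mathbf x),\mathbf u)\le0,\quad k=1,\dots,K. \tag{2}$$

Here $\mathbf y(\mathbf x)=\mathrm{Re}(\mathbf P^H\mathbf x)\in\mathbb R^d$ with $d\ge1$, the set $\mathcal U\subset\mathbb R^e$ is a compact rational box, and the $F_k$ are rational polynomials of degree at most eight. After scaling, $\mathbf P\in\mathbb C^{N\times d}$ is integral. We call $d$ the *rank*. The number of constraints is unrestricted.

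Let $v^\star$ be the optimal value, with $v^\star=\infty$ if (2) is infeasible. In the spirit of [12], for $0<\epsilon<1$ an *$\epsilon$-solution* is a rational point of $\mathbb T^N\times\mathcal U$ with $F_0\le v^\star+\epsilon$ and $F_k\le\epsilon$ for all $k\ge1$. To *solve the problem to accuracy $\epsilon$* is to return an $\epsilon$-solution or to report correctly that it is infeasible. Throughout, $\Lambda$ is the input length plus $\lceil\log_2(1/\epsilon)\rceil$.

A tolerance is natural. Exact feasibility of one constraint $\mathrm{Re}(\mathbf p^H\mathbf x)\ge b$ asks whether $\sum_n|p_n|\ge b$, and no polynomial algorithm is known for comparing such sums of square roots.

The simplest case is the subproblem of [1],

$$\min_{\mathbf x\in\mathbb T^N}\mathrm{Re}(\mathbf p_0^H\mathbf x)\quad\text{s.t.}\quad\mathrm{Re}(\mathbf p_k^H\mathbf x)\le b_k,\quad k=1,\dots,K. \tag{3}$$

With $\mathbf w=\mathbf p_0+\sum_k\nu_k\mathbf p_k$, its Lagrangian is minimized by

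$$x_n=-w_n/|w_n|\qquad(w_n\ne0). \tag{4}$$

This formula can miss the optimum. For example, minimize $\mathrm{Im}\,x$ over $x\in\mathbb T$ subject to $\pm\mathrm{Re}\,x\le\mathrm{Im}\,x$. The optimal value is $1/\sqrt2$. The dual value is $0$, attained where $w=0$, which the assumptions of [1] exclude. At the optimum $x=e^{\mathrm i\pi/4}$, the KKT multipliers give $w=(1+\mathrm i)/2$, so $x=+w/|w|$.

The next lemma shows that such reversals are always few. It uses the classical fact that, at a minimizer, the negative index of the Lagrangian Hessian is at most the number of constraints [14, Ch. 20], [15]. On the torus this Hessian is diagonal.

**Lemma 1.** *Let $\mathbf c\in\mathbb C^N$, $\mathbf b\in\mathbb R^d$ and $\tau>0$. Let $\mathbf x$ minimize*

$$\Phi(\mathbf x)=\mathrm{Re}(\mathbf c^H\mathbf x)+\tfrac\tau2\|\mathbf y(\mathbf x)-\mathbf b\|^2$$

*over $\mathbb T^N$. Put $\boldsymbol\nu=\tau(\mathbf y(\mathbf x)-\mathbf b)$ and $\mathbf w=\mathbf c+\mathbf P\boldsymbol\nu$. Then $w_n=\lambda_nx_n$ with all $\lambda_n$ real, and at most $d$ of the $\lambda_n$ are positive.*

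*Proof.* For $\mathbf t\in\mathbb R^N$, put $x'_n=x_ne^{\mathrm it_n}$. Then

$$\Phi(\mathbf x')-\Phi(\mathbf x)=\mathrm{Re}\big(\mathbf w^H(\mathbf x'-\mathbf x)\big)+\tfrac\tau2\|\mathbf y(\mathbf x')-\mathbf y(\mathbf x)\|^2.$$

The first-order term in $\mathbf t$ vanishes, so $\lambda_n=\bar w_nx_n$ is real. The second-order term is nonnegative, so

$$\sum_n\lambda_nt_n^2\le\tau\|\mathbf y(\mathrm i\,\mathbf t\circ\mathbf x)\|^2.$$

The map $\mathbf t\mapsto\mathbf y(\mathrm i\,\mathbf t\circ\mathbf x)$ is linear into $\mathbb R^d$. If $d+1$ of the $\lambda_n$ were positive, some nonzero $\mathbf t$ supported on those indices would lie in its kernel and violate the inequality. □

**Proposition 1.** *Let $\mathbf x^\star$ be optimal for (3). There is a nonzero $(\nu_0,\dots,\nu_K)\ge0$, with $\nu_k=0$ for every slack constraint, such that $\mathbf w=\sum_{k=0}^K\nu_k\mathbf p_k$ satisfies $x_n^\star=\pm w_n/|w_n|$ whenever $w_n\ne0$. The plus sign occurs at most $K$ times.*

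*Proof.* Take $\mathbf P=[\mathbf p_1,\dots,\mathbf p_K]$, $\mathcal C=\{\mathbf y:y_k\le b_k\ \forall k\}$ and $\mathbf c=\mathbf p_0-\rho\mathbf x^\star$ with $\rho>0$. Then $\mathbf x^\star$ is the unique feasible minimizer of $\mathrm{Re}(\mathbf c^H\mathbf x)$. By compactness, minimizers of

$$\mathrm{Re}(\mathbf c^H\mathbf x)+\tfrac\tau2\,\mathrm{dist}(\mathbf y(\mathbf x),\mathcal C)^2$$

over $\mathbb T^N$ converge to $\mathbf x^\star$ as $\tau\to\infty$.

Such a minimizer also minimizes $\Phi$ when $\mathbf b$ is the point of $\mathcal C$ nearest to its image. Lemma 1 therefore applies with $\nu_k=\tau\max(y_k(\mathbf x)-b_k,0)$. Let $\rho\to0$, with $\tau$ growing fast enough that the minimizers converge to $\mathbf x^\star$. Normalize $(1,\boldsymbol\nu)$ to unit length and pass to a convergent subsequence. Slack constraints eventually have zero multipliers, and the property of having at most $K$ positive $\lambda_n$ survives the limit. □

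Proposition 1 says nothing about entries with $w_n=0$, and there may be many of them. However, $\mathbf c$ is arbitrary in Lemma 1, so we can choose it to prevent this. Let the integer $h\ge1$ bound the entries of $\mathrm{Re}\,\mathbf P$ in absolute value, and from now on set

$$Z=d!\,h^d,\qquad c_n=(Z+1)^n,\qquad\delta=\frac1{(d+1)Z},\qquad\mathbf w(\boldsymbol\nu)=\mathbf c+\mathbf P\boldsymbol\nu.$$

**Lemma 2.** *For every $\boldsymbol\nu\in\mathbb R^d$, at most $d$ indices satisfy $|w_n(\boldsymbol\nu)|<\delta$.*

*Proof.* By Cramer's rule, any $d+1$ rows of $\mathrm{Re}\,\mathbf P$ have a nonzero integer dependency $(z_n)$ with $|z_n|\le Z$. Hence $\sum_nz_n\mathrm{Re}\,w_n=\sum_nz_nc_n$. The right side is a nonzero integer, because its last nonzero term exceeds the sum of all earlier ones in absolute value. So one of these $d+1$ entries has $|w_n|\ge\delta$. □

**Proposition 2.** *Let $\mathbf x^0\in\mathbb T^N$ and $\eta>0$. There are $\mathbf x\in\mathbb T^N$, $\boldsymbol\nu\in\mathbb R^d$ and a set $\mathcal S$ of at most $2d$ indices such that*

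$$\|\mathbf y(\mathbf x)-\mathbf y(\mathbf x^0)\|\le\eta,\qquad\|\boldsymbol\nu\|\le4\|\mathbf c\|_1/\eta,$$

*and every $n\notin\mathcal S$ satisfies $|w_n(\boldsymbol\nu)|\ge\delta$ and $x_n=-w_n(\boldsymbol\nu)/|w_n(\boldsymbol\nu)|$.*

*Proof.* Apply Lemma 1 with $\mathbf b=\mathbf y(\mathbf x^0)$ and $\tau=4\|\mathbf c\|_1/\eta^2$. From $\Phi(\mathbf x)\le\Phi(\mathbf x^0)$ we get $\frac\tau2\|\mathbf y(\mathbf x)-\mathbf b\|^2\le2\|\mathbf c\|_1$, which gives both norm bounds. Let $\mathcal S$ consist of the indices with $\lambda_n>0$ or $|w_n|<\delta$, and use Lemmas 1 and 2. □

Thus the whole nonconvex image $\mathbf y(\mathbb T^N)$, including its interior, is approximated by $N^{O(d)}$ families with $O(d)$ parameters each. Each family still involves up to $N$ square roots, which we now replace by polynomials.

**Lemma 3.** *Let $j$ and $T\ge1$ be integers, and define*

$$\pi_j(w)=-2^{-j}w\sum_{l=0}^{T-1}\binom{2l}{l}4^{-l}\big(1-4^{-j}|w|^2\big)^l.$$

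*If $2^{j-1}\le|w|\le2^j$, then $\big|\pi_j(w)+w/|w|\big|\le4(3/4)^T$.*

*Proof.* The sum truncates the series of $(1-r)^{-1/2}$ at $r=1-4^{-j}|w|^2\in[0,3/4]$. Its coefficients lie in $[0,1]$, and $2^{-j}|w|\le1$. □

We use one standard result of real algebraic geometry.

**Fact** ([16, Thm. 13.22], [17]). *Given $s$ integer polynomials of degree at most $D\ge2$ in $q$ real variables, with coefficients of at most $b$ bits, one can list all their realizable sign patterns, with an algebraic sample point for each, in time $(sD)^{O(q)}b^{O(1)}$. Approximating the sample points to $b'$ binary places takes time $(sD)^{O(q)}(b+b')^{O(1)}$.*

The parameters of the algorithm are chosen as follows. Let $C\ge1$ be an integer such that $\|\mathbf y(\mathbf x)\|\le C\|\mathbf x\|_\infty$ on $\mathbb C^N$, and such that every $F_k$ is bounded by $C$ and $C$-Lipschitz on $\{\mathbf y(\mathbf x):\|\mathbf x\|_\infty\le2\}\times\mathcal U$. Put $\eta=\epsilon/(4C)$. Choose positive integers $T$ and $J$ with

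$$4(3/4)^T\le\frac{\epsilon}{4C^2},\qquad2^{-J}\le\delta,\qquad2^J\ge\|\mathbf c\|_1\Big(1+\frac{4\|\mathbf P\|}\eta\Big).$$

Bounds on the input coefficients give such values with $\log C$, $T$ and $J$ all at most $\Lambda^{O(1)}$.

The *scale pattern* of $\boldsymbol\nu$ is $(j_1,\dots,j_N)$, where $j_n$ is the least integer in $[-J,J]$ with $|w_n(\boldsymbol\nu)|\le2^{j_n}$, or $J$ if there is none. It is determined by the signs of the quadratics $|w_n(\boldsymbol\nu)|^2-4^j$. By the Fact, all scale patterns can be listed in time $\Lambda^{O(d)}$.

For a scale pattern and a set $\mathcal S$, put $\tilde x_n=\pi_{j_n}(w_n(\boldsymbol\nu))$ for $n\notin\mathcal S$, and treat $\tilde x_n$ as an unknown for $n\in\mathcal S$. Consider the polynomial system

$$\begin{aligned}&4^{j_n-1}\le|w_n(\boldsymbol\nu)|^2\le4^{j_n}\quad(n\notin\mathcal S),\qquad|\tilde x_n|^2=1\quad(n\in\mathcal S),\\&\mathbf u\in\mathcal U,\qquad F_k(\mathbf y(\tilde{\mathbf x}),\mathbf u)\le\epsilon/2\quad(k=1,\dots,K).\end{aligned} \tag{5}$$

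> **Algorithm 1** Feasibility test for problem (2).
>
> 1. List all scale patterns.
> 2. For each pattern and each $\mathcal S$ with $|\mathcal S|\le2d$, decide (5) by the Fact.
> 3. If no system is solvable, report infeasibility.
> 4. Otherwise take a solution. Set $x_n=\tilde x_n$ on $\mathcal S$ and use (4) elsewhere. Return a nearby rational point of $\mathbb T^N\times\mathcal U$.

**Theorem 1.** *Problem (2) can be solved to accuracy $\epsilon$ deterministically in time $\Lambda^{O(d+e)}$. In particular, for rational data:*

1. *Problem (1) is solved to accuracy $\epsilon$ in time $\Lambda^{O(K+1+\sum_kr_k)}$ if each $\mathbf Q_k$ is given as a real diagonal matrix plus a matrix of rank $r_k$.*
2. *Problem (3) is solved to accuracy $\epsilon$ in time $\Lambda^{O(K+1)}$.*

*Proof.* First, a report of infeasibility is correct. Suppose that $(\mathbf x^0,\mathbf u)$ is feasible, and take $\mathbf x,\boldsymbol\nu,\mathcal S$ from Proposition 2. Then $F_k(\mathbf y(\mathbf x),\mathbf u)\le C\eta=\epsilon/4$ for $k\ge1$. For $n\notin\mathcal S$ we have $2^{-J}\le|w_n|\le2^J$, so the scale pattern of $\boldsymbol\nu$ satisfies the first inequalities in (5). Set $\tilde x_n=x_n$ on $\mathcal S$. Lemma 3 gives $\|\tilde{\mathbf x}-\mathbf x\|_\infty\le\epsilon/(4C^2)$, so each $F_k$ changes by at most $\epsilon/4$. Hence (5) is solvable.

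Second, a returned point satisfies $F_k\le\epsilon$. The same estimate shows that the unit-modulus point in Step 4 has $F_k\le3\epsilon/4$. The points $\pm(1+\mathrm is)/(1-\mathrm is)$ with rational $s\in[-1,1]$ lie exactly on $\mathbb T$ and approximate all of it. Since $|w_n|\ge2^{-J-1}$ off $\mathcal S$, rounding with $\Lambda^{O(1)}$ digits adds at most $\epsilon/4$.

Third, there are $\Lambda^{O(d)}$ systems. Each has at most $5d+e$ real unknowns, and its number of polynomials, their degrees and their coefficient lengths are $\Lambda^{O(1)}$. Algorithm 1 therefore takes time $\Lambda^{O(d+e)}$.

Finally, to optimize, run the test with tolerance $\epsilon/2$ and stop if it reports infeasibility. Otherwise bisect on $t\in[-C-1,C]$ with the added constraint $F_0-t\le0$. Move the upper endpoint to $t$ when a point is returned, and the lower endpoint otherwise. The lower endpoint stays below $v^\star$, and the last returned point has objective at most the upper endpoint plus $\epsilon/2$. After $\Lambda^{O(1)}$ steps the interval is shorter than $\epsilon/2$, and that point is an $\epsilon$-solution. □

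The exponent cannot be made sublinear under the exponential time hypothesis (ETH). This hypothesis states that, for some $c_0>0$, 3-SAT on $n$ variables has no $O(2^{c_0n})$ algorithm.

**Theorem 2.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $K$, no algorithm solves (3) to accuracy $\epsilon$ in time $O(\Lambda^{cK})$.*

*Proof.* See Appendix A. □

## III. APPLICATION WITH MSE CONSTRAINTS: SUB-CONNECTED HYBRID TRANSCEIVERS

### A. System Model

A base station with $N$ antennas and $N_A$ RF chains uses the precoder $\mathbf G=\mathbf G_A\mathbf G_D$. User $k$ has channel $\mathbf H_k$, noise covariance $\boldsymbol\Sigma_k\succ0$, and $M_{A_k}$ RF chains. It receives $L_k\le M_{A_k}$ streams with the combiner $\mathbf F_k=\mathbf F_{D_k}\mathbf F_{A_k}$. Let $\mathbf D_k$ be the $0/1$ matrix that selects its streams. As in [1], the problem is

$$\min\ \|\mathbf G\|^2\quad\text{s.t.}\quad\|\mathbf F_k\mathbf H_k\mathbf G-\mathbf D_k\|^2+\|\mathbf F_k\boldsymbol\Sigma_k^{1/2}\|^2\le\xi_k\quad\forall k, \tag{6}$$

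over all analog and digital factors. We take $0<\xi_k<L_k$, since a larger target is met by $\mathbf F_k=0$.

An analog network is *sub-connected* if each antenna is wired to one prescribed RF chain through one phase shifter, and every chain has at least one antenna.

### B. Joint Analog and Digital Design

**Theorem 3.** *Suppose that the data are rational, all analog networks are sub-connected, each $\boldsymbol\Sigma_k$ is diagonal, and each $\mathbf H_k$ has rank at most $r$. Fix $K$, $N_A$, the $M_{A_k}$ and $r$. Given a budget $P_{\max}$ that is at least the optimal power $P^\star$ of (6), one can find an exactly feasible design of power at most $P^\star+\epsilon$ in time polynomial in $\Lambda$.*

The numbers of transmit and receive antennas are unrestricted. A channel with $r$ propagation paths satisfies the rank condition.

*Proof.* Factor $\mathbf H_k=\mathbf R_k\mathbf T_k^H$ with rational factors of $r$ columns. Let $\mathbf x$ collect all phase shifter coefficients. The matrices $\mathbf G_A^H\mathbf G_A$ and $\mathbf F_{A_k}\boldsymbol\Sigma_k\mathbf F_{A_k}^H$ are positive diagonal matrices that do not depend on $\mathbf x$. So (6) depends on $\mathbf x$ only through $\mathbf T_k^H\mathbf G_A$ and $\mathbf F_{A_k}\mathbf R_k$.

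These matrices comprise $d=2r\sum_k(N_A+M_{A_k})$ real linear forms. The digital factors form $\mathbf u$, whose dimension is bounded. The power budget and the noise terms confine an optimal $\mathbf u$ to a computable box. The degrees are at most eight. Theorem 1, applied with accuracy $\epsilon'$, gives power at most $P^\star+\epsilon'$ and MSEs at most $\xi_k+\epsilon'$.

It remains to remove the violation. If $\epsilon'\le(L_k-\xi_k)/2$, then

$$\|\mathbf F_k\mathbf H_k\mathbf G\|\ge\sqrt{L_k}-\sqrt{(L_k+\xi_k)/2}.$$

Since $\|\mathbf G\|^2\le P_{\max}+1$, every noise term in (6) is at least a computable $n_0=2^{-\Lambda^{O(1)}}$ that does not depend on $\epsilon'$.

Take $\epsilon'<n_0$. Multiply $\mathbf G_D$ by $\alpha=(1-\epsilon'/n_0)^{-1}$ and divide every $\mathbf F_{D_k}$ by $\alpha$. The first MSE term is unchanged, and the second falls by at least $n_0(1-\alpha^{-2})\ge\epsilon'$. The power is at most $\alpha^2(P^\star+\epsilon')$, which is at most $P^\star+\epsilon$ for a suitable $\epsilon'=2^{-\Lambda^{O(1)}}$. □

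## IV. APPLICATION WITH SINR CONSTRAINTS: TRACTABLE AND HARD ARCHITECTURES

### A. System Model

Now let the $K$ users have one antenna each, and let $Y_{kl}$ be the gain from stream $l$ to user $k$. For targets $\gamma_k>0$ and noise powers $\sigma_k^2>0$, the problem is

$$\min\ \|\mathbf G\|^2\quad\text{s.t.}\quad\frac{|Y_{kk}|^2}{\gamma_k}-\sum_{l\ne k}|Y_{kl}|^2\ge\sigma_k^2\quad\forall k. \tag{7}$$

In hybrid beamforming, $\mathbf G=\mathbf G_A\mathbf G_D$ and $\mathbf Y=\mathbf H\mathbf G$. The network is *fully connected* if $\mathbf G_A\in\mathbb T^{N\times N_A}$.

In IRS design [5], the base station has $N_A$ antennas with one RF chain each. Then $\mathbf G=\mathbf G_D$ and $\mathbf Y=(\mathbf H_d+\mathbf H_r\,\mathrm{diag}(\mathbf x)\,\mathbf H_t)\mathbf G_D$, where $\mathbf x\in\mathbb T^N$.

### B. Polynomial-Time Cases

**Theorem 4.** *Consider (7) with arbitrary rational data in one of these settings:*

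1. *sub-connected hybrid beamforming;*
2. *fully connected analog beamforming with power allocation, that is, $N_A=K$ and $\mathbf G_D$ diagonal;*
3. *IRS design.*

*Given a budget $P_{\max}$ that is at least the optimal power $P^\star$, one can find an exactly feasible design of power at most $P^\star+\epsilon$ in time $\Lambda^{O(KN_A)}$.*

*Proof.* In each case the power is a positive definite quadratic form in $\mathbf G_D$ that does not involve the phases. Also, $\mathbf Y$ is the product of a $K\times N_A$ matrix, affine in $\mathbf x$, with $\mathbf G_D$. So Theorem 1 applies with $d,e\le2KN_A$ and a box determined by $P_{\max}$.

Let $\sigma^2=\min_k\sigma_k^2$, and take an $\epsilon'$-solution with $\epsilon'<\sigma^2$. The left sides of the constraints are homogeneous of degree two in $\mathbf G_D$. Multiplying $\mathbf G_D$ by $(1-\epsilon'/\sigma^2)^{-1}$ therefore restores exact feasibility. A suitable $\epsilon'=2^{-\Lambda^{O(1)}}$ gives the power bound. □

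### C. Fully Connected Hybrid Beamforming

With a fully connected network and a general $\mathbf G_D$, the power couples the phases that feed the same antenna. Its matrix is block diagonal rather than diagonal, and blocks of size two already change the complexity.

**Theorem 5.** *For fully connected hybrid beamforming with $K=N_A=2$ and rational data, it is NP-hard to decide whether the infimum in (7) is at most a given rational number. Unless P = NP, this infimum cannot be approximated within $\epsilon$ in time polynomial in $\Lambda$. The same holds for (6) with a fully connected transmitter, two RF chains and two single-antenna users.*

*Proof.* Appendix B treats (7). With a scalar receiver, the least MSE is $1/(1+\mathrm{SINR})$, so (6) with $\xi_k=1/(1+\gamma_k)$ has the same infimum. □

The reduction is from PARTITION. It uses numbers with polynomially many digits, including a very large SINR target. The hardness is therefore weak, and it does not exclude algorithms that are polynomial in $1/\epsilon$.

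## V. CONCLUSIONS

Lagrange duality can fail under constant modulus constraints, but the failure can be confined to a number of phases proportional to the rank. This gives polynomial-time global optimization, to any prescribed accuracy, at every fixed rank. Under ETH the exponent has the right order. With the small dimensions fixed, the result covers sub-connected hybrid beamforming and IRS design, whereas the fully connected problem is weakly NP-hard for two users and two RF chains. A practical implementation of the search remains open, as does the fully connected case with $K<N_A<2K$.

## APPENDIX A
## PROOF OF THE LOWER BOUND IN THEOREM 2

By the sparsification lemma [18] and the standard reduction from 3-SAT, ETH gives $c_1>0$ such that SUBSET SUM, with $m$ positive integers of $O(m)$ bits and target $t$, has no $O(2^{c_1m})$ algorithm.

As in the $k$-SUM lower bound of [19], split the integers into $k$ nearly equal groups, and let $\mathcal L_j$ be the set of subset sums of group $j$. We must decide whether $\sum_ja_j=t$ for some $a_j\in\mathcal L_j$. Let $A$ be the sum of all the integers, and put

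$$\theta=\frac1{4kA^3},\qquad\epsilon=\Big(\frac\theta{8k}\Big)^2,\qquad v(a)=\frac{1+\mathrm i\theta a}{1-\mathrm i\theta a}\in\mathbb T.$$

For $0\le a\le A$, we have $\mathrm{Re}\,v(a)\ge15/17$ and $|\mathrm{Im}\,v(a)-2\theta a|\le2\theta^3A^3\le\theta/(2k)$.

The polygon $\Pi_j=\mathrm{conv}\{\pm v(a):a\in\mathcal L_j\}$ is centrally symmetric. It therefore equals $\sum_n[-1,1]g_{jn}$, where the $g_{jn}$ are the halves of $|\mathcal L_j|$ consecutive edge vectors. With variables $z_j,x_{jn}\in\mathbb T$, impose

$$z_j=\sum_ng_{jn}\mathrm{Re}\,x_{jn},\qquad\mathrm{Re}\,z_j\ge0,\qquad\Big|\sum_j\mathrm{Im}\,z_j-2\theta t\Big|\le\frac\theta2. \tag{8}$$

These are $5k+2$ inequalities of the form in (3), and we use the zero objective. If $\sum_ja_j=t$, then (8) is feasible with $z_j=v(a_j)$.

Conversely, suppose that each inequality holds within $\epsilon$. Then $z_j$ is within $2\epsilon$ of a point $q\in\Pi_j$. Write $q=\sum_v\alpha_vv$ as a convex combination of vertices. Since the vertices lie on $\mathbb T$,

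$$\sum_v\alpha_v|v-q|^2=1-|q|^2\le4\epsilon.$$

So $z_j$ is within $4\sqrt\epsilon=\theta/(2k)$ of a vertex. Because $\mathrm{Re}\,z_j\ge-\epsilon$, that vertex is $+v(a_j)$ for some $a_j\in\mathcal L_j$. The last constraint now gives $2\theta|\sum_ja_j-t|\le3\theta/2+\epsilon<2\theta$, so $\sum_ja_j=t$.

Thus solving (8) to accuracy $\epsilon$ decides the instance, and $\Lambda\le2^{m/k}m^{O(1)}$ for fixed $k$. Take $k=\lfloor(K-2)/5\rfloor$ and pad with trivial constraints. For large $K$ we have $K\le6k$, so time $O(\Lambda^{cK})$ is at most $2^{6cm}m^{O(K)}$. This contradicts ETH if $c<c_1/6$. □

## APPENDIX B
## PROOF OF THE HARDNESS RESULT IN THEOREM 5

Two unit phasors with a prescribed nonzero sum are determined up to exchange, as in the construction of [2]. We use that exchange as a binary variable. Most antennas serve only to hold the digital precoder in place.

The symbols below are local to this appendix, and we write $\mathbf X=\mathbf G_A$ and $\mathbf D=\mathbf G_D$.

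### A. Construction

PARTITION [20] asks whether positive integers $a_1,\dots,a_m$ admit signs $\varsigma_n$ with $\sum_n\varsigma_na_n=0$. Let $A=\sum_na_n$. Let $1/\eta$ be a sufficiently large absolute integer. All constants in $O(\cdot)$ are absolute and independent of $\eta$. Put

$$M=\frac m{\eta^4},\quad\theta=\frac{\eta^3}{mA^4},\quad z_n=\theta a_n,\quad\zeta=\sum_nz_n^2,\quad\beta=2+\eta^2,\quad\omega_n=\frac{\beta z_n}\eta,\quad\mathbf D_0=\begin{bmatrix}2&\eta\\1&\eta\end{bmatrix}.$$

Then $\zeta\le\theta^2A^2$, $\zeta^2\le\eta^3\theta^3$ and $\|\mathbf D_0^{-1}\|=O(1/\eta)$.

There are $N=3M+m$ antennas. The first $3M$ are *anchors*, with $M$ of each type $y\in\{-1,1,\mathrm i\}$. The other $m$ are *items*. Let $\mathbf G_0\in\mathbb C^{3M\times2}$ have the row $(1,y)\mathbf D_0$ at each anchor of type $y$. For $y=-1$, this row is $(1,0)$.

Define $\mathbf W\in\mathbb C^{N\times2}$ as follows. Its anchor block $\mathbf W_a$ equals $\mathbf G_0$, except that the rows of type $-1$ are multiplied by $1+m/M$. Its $n$-th item row is $\mathbf w_n=(0,\omega_n)$. Set

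$$\mathbf B=\mathbf W_a^H\mathbf G_0,\qquad\mathbf H=\mathbf B^{-1}\mathbf W^H.$$

Here $\mathbf B\succeq\mathbf G_0^H\mathbf G_0\succeq2M\mathbf D_0^H\mathbf D_0$, so $\|\mathbf B^{-1}\|=O(1/(\eta^2M))$.

We first study the zero-forcing power

$$P_{\rm ZF}=\inf\{\|\mathbf G\|^2:\ \mathbf G=\mathbf{XD},\ \mathbf X\in\mathbb T^{N\times2},\ \mathbf{HG}=\mathbf I\}.$$

The last constraint means $\mathbf W^H\mathbf G=\mathbf B$. Define

$$F(\mathbf G)=\|\mathbf G-\mathbf W\|^2,\qquad F_0=\frac{m^2}M+m+\sum_n(\omega_n^2-\beta z_n^2),\qquad P_0=\|\mathbf G_0\|^2+m-\beta\zeta.$$

Expanding the squares shows that every zero-forcing $\mathbf G$ satisfies $\|\mathbf G\|^2-P_0=F(\mathbf G)-F_0$.

### B. A Partition Gives $P_{\rm ZF}\le P_0+\theta^3/2$

Give $\mathbf X$ the rows $(1,y)$ at the anchors. At item $n$, use

$$\big(z_n/2+\mathrm i\varsigma_nr_n,\ \ z_n/2-\mathrm i\varsigma_nr_n\big),\qquad r_n=\sqrt{1-z_n^2/4}.$$

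The item rows of $\mathbf G'=\mathbf{XD}_0$ are $(3z_n/2+\mathrm i\varsigma_nr_n,\ \eta z_n)$, and $F(\mathbf G')=F_0$.

Since $\sum_n\varsigma_nz_n=0$, we have $\sum_n\varsigma_nz_nr_n=O(\zeta)$. Therefore

$$\mathbf W^H\mathbf G'=\mathbf B+O(\zeta/\eta),\qquad(\mathbf G'-\mathbf W)^H\mathbf G'=O(\zeta/\eta).$$

In the second relation, the anchors contribute $\mathrm{diag}(-m,0)$ and the items contribute $\mathrm{diag}(m,0)+O(\zeta/\eta)$.

The precoder $\mathbf G=\mathbf G'(\mathbf W^H\mathbf G')^{-1}\mathbf B$ is zero-forcing and uses the same $\mathbf X$. It equals $\mathbf G'(\mathbf I+\boldsymbol\Delta)$ with $\|\boldsymbol\Delta\|=O(\eta\zeta/m)$. As $\|\mathbf G'\|^2=O(M)$,

$$F(\mathbf G)-F_0=O\big(\|\boldsymbol\Delta\|\zeta/\eta+M\|\boldsymbol\Delta\|^2\big)=O(\zeta^2/\eta^2)=O(\eta\theta^3).$$

This is at most $\theta^3/2$ for small $\eta$.

### C. Without a Partition, $P_{\rm ZF}\ge P_0+\theta^3$

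Suppose that a zero-forcing $\mathbf G=\mathbf{XD}$ has $F(\mathbf G)\le F_0+\theta^3$. We extract a partition.

Let $\mathbf E$ be the anchor block of $\mathbf G$ minus $\mathbf G_0$. Since $F(\mathbf G)\le4m$ and $\|\mathbf W_a-\mathbf G_0\|^2=m^2/M$, we have $\|\mathbf E\|\le3\sqrt m$. Put

$$\rho=\frac{\|\mathbf E\|}{\eta\sqrt M}=\frac{\eta\|\mathbf E\|}{\sqrt m}\le3\eta.$$

*Step 1: $\mathbf D$ is close to $\mathbf D_0$.* Let $\mathbf T=\mathbf{DD}_0^{-1}$. Each type has an anchor whose row of $\mathbf E$ has norm at most $\|\mathbf E\|/\sqrt M$. The corresponding three rows $\hat{\mathbf x}_y$ of $\mathbf X$ satisfy

$$\hat{\mathbf x}_y\mathbf T=(1,y)+O(\rho),\qquad y=-1,1,\mathrm i. \tag{9}$$

Let $q_y\in\mathbb T$ be the second entry of $\hat{\mathbf x}_y$ divided by the first. Taking determinants of pairs of rows in (9) gives

$$|\det\mathbf T|\,|q_y-q_{y'}|=|y-y'|+O(\rho).$$

So the triangle with vertices $|\det\mathbf T|\,q_y$ has sides within $O(\rho)$ of $2,\sqrt2,\sqrt2$. Its circumradius is $|\det\mathbf T|$, which must therefore be $1+O(\rho)$.

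The three rows on the right of (9) form a matrix whose least singular value is bounded below, so $\|\mathbf T^{-1}\|=O(1)$. Each column $(s_1,s_2)^T$ of $\mathbf T^{-1}$ then satisfies $|s_1+ys_2|=1+O(\rho)$ for all three $y$. Squaring gives

$$|s_1|^2+|s_2|^2=1+O(\rho),\qquad\bar s_1s_2=O(\rho).$$

With the determinant estimate, this shows that $\mathbf T^{-1}$ is within $O(\rho)$ of a permutation matrix whose nonzero entries have been multiplied by phases.

Permuting and rotating the columns of $\mathbf X$, with the inverse operation on $\mathbf D$, leaves $\mathbf G$ unchanged. We may thus assume $\mathbf D=(\mathbf I+O(\rho))\mathbf D_0$. After a further rotation by an angle $O(\rho)$, the rows of $\mathbf D$ have a real inner product $\beta'=\mathbf d_1\mathbf d_2^H=\beta+O(\rho)$. Then

$$\mathbf p:=\mathbf d_1-\mathbf d_2=\big(1+O(\rho),\ O(\eta\rho)\big),\qquad\mathbf d_2=\big(1+O(\rho),\ \eta+O(\eta\rho)\big). \tag{10}$$

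Put $\mu=\|\mathbf p\|^2$. Every row $\mathbf x=(x_1,x_2)\in\mathbb T^2$ satisfies the exact identities

$$\mathbf{xD}=x_1\mathbf p+(x_1+x_2)\mathbf d_2,\qquad\|\mathbf{xD}\|^2=\mu+\beta'|x_1+x_2|^2. \tag{11}$$

*Step 2: the anchors.* Consider an anchor of type $-1$, with row $\mathbf x$ of $\mathbf X$ and row $\mathbf e$ of $\mathbf E$. Then $\mathbf x=(1,-1)+O(\|\mathbf e\|/\eta+\rho)$. Also $\|\mathbf{xD}\|^2=1+2\,\mathrm{Re}\,e_1+\|\mathbf e\|^2$. By (11),

$$2\,\mathrm{Re}\,e_1\le\mu-1+O(\|\mathbf e\|^2/\eta^2+\rho^2).$$

The anchors contribute $\|\mathbf E\|^2+m^2/M-(m/M)\sum2\,\mathrm{Re}\,e_1$ to $F$, where the sum is over type $-1$. Their contribution is therefore at least

$$\|\mathbf E\|^2+m^2/M-m(\mu-1)-O(m\rho^2). \tag{12}$$

*Step 3: the items.* Let $(x_{n1},x_{n2})$ be the item rows of $\mathbf X$ and $\mathbf g_n$ those of $\mathbf G$. Put

$$z'_n=x_{n1}+x_{n2},\qquad R^2=\sum_n|z'_n-z_n|^2,\qquad s=\sum_nz_nx_{n1}.$$

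By (10) and (11),

$$\|\mathbf g_n-\mathbf w_n\|^2=\mu+\omega_n^2-\beta z_n^2+\beta|z'_n-z_n|^2-2\omega_n\mathrm{Re}(p_2x_{n1})+O(\rho)\big(|z'_n-z_n|^2+z_n^2\big).$$

Sum over the items and add (12). The terms in $\mu$ cancel, and $p_2=O(\eta\rho)$, so

$$F(\mathbf G)-F_0\ge\|\mathbf E\|^2+R^2-O\big(m\rho^2+\rho\zeta+\rho|s|\big). \tag{13}$$

*Step 4: the zero-forcing constraint.* Entry $(2,1)$ of $\mathbf W^H\mathbf G=\mathbf B$ reads

$$(\mathbf W_a^H\mathbf E)_{21}+\frac\beta\eta\Big(p_1s+D_{21}\sum_nz_nz'_n\Big)=0.$$

The second column of $\mathbf W_a$ has norm $O(\eta\sqrt M)$, and $\eta^2\sqrt M=\sqrt m$. Hence

$$|s|=O\big(\sqrt m\,\|\mathbf E\|+R^2+\zeta\big). \tag{14}$$

Insert (14) and the value of $\rho$ into (13). The error term there is $O(\eta)(\|\mathbf E\|^2+R^2+\zeta^2)$. For small $\eta$, we obtain

$$\theta^3\ge\tfrac12\big(\|\mathbf E\|^2+R^2\big)-\zeta^2,\qquad\text{so}\qquad\|\mathbf E\|^2+R^2\le4\theta^3. \tag{15}$$

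*Step 5: the signs.* From $|z'_n-x_{n1}|=1$ we get $2\,\mathrm{Re}(\overline{z'_n}\,x_{n1})=|z'_n|^2$. So, for some sign $\varsigma_n$,

$$\overline{z'_n}\,x_{n1}=\tfrac12|z'_n|^2+\mathrm i\varsigma_n|z'_n|\sqrt{1-|z'_n|^2/4}=\mathrm i\varsigma_n|z'_n|+O(|z'_n|^2).$$

Replacing $z'_n$ by $z_n$ and summing gives

$$s=\mathrm i\theta\sum_n\varsigma_na_n+O\big(\sqrt m\,R+R^2+\zeta\big).$$

With (14) and (15),

$$\Big|\sum_n\varsigma_na_n\Big|=O\big(\sqrt{m\theta}+\theta A^2\big)=O(\eta).$$

For small $\eta$ this integer is zero, so a partition exists.

### D. From Zero Forcing to SINR Constraints

Set $\gamma_1=\gamma_2=\gamma=(8(P_0+1)/\theta^3)^2$ and $\sigma_1^2=\sigma_2^2=1/\gamma$. Let $P^\star$ be the infimum in (7). Zero-forcing precoders are feasible, so $P^\star\le P_{\rm ZF}$.

Conversely, if $\mathbf G$ is feasible, then $\mathbf Y=\mathbf{HG}$ has $|Y_{kk}|\ge1$ and $|Y_{kl}|\le\gamma^{-1/2}|Y_{kk}|$ for $l\ne k$. The spectral norm of $\mathbf Y^{-1}$ is therefore at most $(1-\gamma^{-1/2})^{-1}$. Since $\mathbf{GY}^{-1}$ is zero-forcing and uses the same $\mathbf X$, we get $P^\star\ge(1-2\gamma^{-1/2})P_{\rm ZF}$.

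Thus $P^\star\le P_0+\theta^3/2$ if a partition exists, and $P^\star\ge P_0+3\theta^3/4$ otherwise. All data are rational and computable in polynomial time, $N=3m/\eta^4+m$, and $\log(1/\theta)$ is polynomial in the input length. Both claims about (7) follow. □

## REFERENCES

[1] X. He, "QCQP with extra constant modulus constraints: Theory and applications on QoS constrained hybrid beamforming for mmWave MU-MIMO," preprint.

[2] F. Sohrabi and W. Yu, "Hybrid digital and analog beamforming design for large-scale antenna arrays," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 3, pp. 501–513, 2016.

[3] X. Yu, J. Shen, J. Zhang, and K. B. Letaief, "Alternating minimization algorithms for hybrid precoding in millimeter wave MIMO systems," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 3, pp. 485–500, 2016.

[4] G. Zang, Y. Cui, H. V. Cheng, F. Yang, L. Ding, and H. Liu, "Optimal hybrid beamforming for multiuser massive MIMO systems with individual SINR constraints," *IEEE Wireless Commun. Lett.*, vol. 8, no. 2, pp. 532–535, 2019.

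[5] Q. Wu and R. Zhang, "Intelligent reflecting surface enhanced wireless network via joint active and passive beamforming," *IEEE Trans. Wireless Commun.*, vol. 18, no. 11, pp. 5394–5409, 2019.

[6] X. Yu, D. Xu, and R. Schober, "Optimal beamforming for MISO communications via intelligent reflecting surfaces," in *Proc. IEEE SPAWC*, 2020.

[7] C. Lu, Z. Deng, W.-Q. Zhang, and S.-C. Fang, "Argument division based branch-and-bound algorithm for unit-modulus constrained complex quadratic programming," *J. Global Optim.*, vol. 70, 2018.

[8] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, no. 3, pp. 871–890, 2006.

[9] K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner, "A polynomial case of unconstrained zero-one quadratic optimization," *Math. Program.*, vol. 91, pp. 49–52, 2001.

[10] A. Kyrillidis and G. N. Karystinos, "Fixed-rank Rayleigh quotient maximization by an MPSK sequence," *IEEE Trans. Commun.*, vol. 62, no. 3, pp. 961–975, 2014.

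[11] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, pp. 1–13, 1993.

[12] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, no. 1, pp. 488–498, 2016.

[13] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, pp. 355–378, 2016.

[14] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[15] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, vol. 21, no. 6, pp. 1008–1025, 1992.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, pp. 512–530, 2001.

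[19] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM SODA*, 2010.

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
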